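# Reordering Complete BKBs - Lower Bounds for Cycles and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Knowledge Bases (BKBs) extend Bayes networks with context-specific rules and directed cycles. Call a BKB *complete* if it meets the conditions under which Rosen, Shimony and Santos prove that all rule weights are conditional probabilities. For every $\varepsilon>0$ and all large $N$, we construct a complete BKB on $N$ binary variables, with bounded in-degree and $O(N)$ rules, whose cycles save almost the entire joint probability table. Any complete BKB on the same variables, at total variation distance less than $1-\varepsilon$ from it, has more than $2^{(1-\varepsilon)N}$ rules or a strongly connected component with more than $(1-\varepsilon)N$ variables.

The construction also limits importance sampling. For a two-layer network with $n$ unobserved roots and typical evidence, proposals given by complete BKBs on the roots with at most $2^{(1-\varepsilon)n}$ rules need essentially the same sample exponent as likelihood weighting to estimate the probability of the evidence. Both bounds are unconditional. Full probability tables match both up to the $\varepsilon$ in the exponent.

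## 1 Introduction

A directed probabilistic model generates its variables in some order, and its size depends on that order. A Bayes network [15] fixes the order once and for all. A Bayesian Knowledge Base (BKB - [17]) is a set of weighted "if-then" rules, in which the order may depend on the values generated so far. Its dependency graph may therefore contain cycles. Bayesian multinets [9] also allow the order to depend on a context.

Rosen, Shimony and Santos [16] give BKBs a probabilistic semantics. They identify a class, here called *complete*, that allows cycles and in which rule weights are conditional probabilities. They note that removing a cycle by merging its variables is expensive, and suggest BKBs with small strongly connected components as a candidate for efficient reasoning. They also extend likelihood weighting to BKBs. Two improvements suggest themselves. One could try to rewrite a BKB, at least approximately, with small components. One could also try to speed up sampling by using a second BKB, tailored to the evidence, as the proposal distribution.

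We show that, in the worst case, neither improvement is much cheaper than writing down the full probability table. The competing BKB is assumed to be complete and to have no auxiliary variables. Under these assumptions, shrinking the components of a linear-size BKB from $N$ to $(1-\varepsilon)N$ variables can require $2^{(1-\varepsilon)N}$ rules, even if an error close to 1 is allowed (Theorem 2). Likewise, a proposal on $n$ variables can require $2^{(1-\varepsilon)n}$ rules before it noticeably improves the sample exponent for the probability of evidence (Theorem 3). The weights in both examples can be taken arbitrarily close to $1/2$.

Earlier work on changing the order is mainly of two kinds. The first is graphical. Webb et al. [19] and van Oostrum et al. [14] study which graphs can represent the posteriors of a given network exactly. Yu and van Engelen [20] bound the error of proposals that keep the original graph. Such results do not bound the size of an approximation that chooses its own graph and uses context-specific independence [4]. The second kind rests on hardness assumptions. Lin et al. [13], Kim et al. [12] and Arnon et al. [2] obtain limitations of efficient sequential generation in this way, and [2] separates samplers that choose where to write from samplers with any fixed order. Those models are more general than rule bases. For complete rule bases our bounds need no assumption, allow the order to depend on the state, and reach the exponent of the full table. We know of no earlier bound with these properties.

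Both results follow from one theorem, which says that a small complete BKB can hardly predict $x$ from $f(x)$ for a suitable local function $f$. It is an unconditional analogue, for rules, of the next-bit pseudoentropy of $(f(x),x)$ for one-way $f$ [18]. Local functions were proposed as one-way functions by Goldreich [10], and exponential lower bounds are known for inverting them by restricted backtracking [1, 7]. Our $f$ applies a sparse linear map to modular sums of bits. Beck and Impagliazzo [3] used this combination for near-optimal resolution bounds, and Kamp and Zuckerman [11] used modular sums as extractors for bit-fixing sources. The additional difficulty here is to control the accumulated advantage of many weak predictions, made in an order that varies with the state.

Section 2 gives the definitions. Section 3 states the theorem on $f$, which is proved in the appendix. Sections 4 and 5 apply it to cycles and to sampling.

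## 2 Background

All variables are binary and logarithms are to base 2. A *state* assigns values to some of the variables, and a *complete state* assigns values to all of them. We use the rule form of the definitions in [16].

**Definition 1** A *rule* has an antecedent, which is a state, a consequent $X=v$, and a weight in $[0,1]$. A *BKB* is a set of rules in which any two rules with the same consequent have contradictory antecedents. An *inference* is a set of rules with distinct consequent variables that can be ordered so that each antecedent consists of consequents of earlier rules.

**Definition 2** A BKB is *complete* if:

1. its rules come in pairs $A\to X=0$, $A\to X=1$, with weights summing to 1;
2. every rule belongs to some inference; and
3. every maximal inference assigns all the variables.

By Theorem 4 of [16], these are the hypotheses of Theorem 6 of [16]. Every Bayes network is a complete BKB, whether its conditional distributions are written as tables, trees, or mutually exclusive rules.

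We call a pair of rules as in item 1 a *case* for $X$. The weights of a case $a$ are denoted $q_a(0)$ and $q_a(1)$. A case is *active* at a complete state $S$ if $S$ satisfies its antecedent.

**Proposition 1** *A BKB satisfying item 1 is complete if and only if, at every complete state $S$, each variable has exactly one active case, and the variables can be ordered so that the antecedent of each active case mentions only earlier variables.*

**Proof:** Suppose the BKB is complete, and fix $S$. An inference that does not assign all variables is contained in a larger one. The first rule of the larger inference that is missing from the smaller extends the smaller. By item 1 we may choose the consequent of the extending rule to agree with $S$. Starting from the empty inference, we obtain the required cases and order. Mutual exclusion gives uniqueness.

Conversely, the active cases at $S$, with consequents agreeing with $S$, form an inference $I(S)$ that assigns all variables. Every inference is contained in $I(S)$ for any $S$ that agrees with it. Every case is active at some state, so its antecedent does not mention its own variable. Hence both of its rules belong to inferences of the form $I(S)$. □

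The distribution of a complete BKB $K$ is
$$P_K(S)=\prod_X q_{a(X,S)}(S_X),\tag{1}$$
where $a(X,S)$ is the case for $X$ that is active at $S$. This agrees with [16, Corollary 1]. It is the distribution obtained by repeatedly drawing a new variable from a case whose antecedent already holds.

**Proposition 2** *Let $K$ be complete, let $U$ be a set of variables, and fix the values of the other variables. As a function of the values on $U$, the product of the factors in (1) with $X\in U$ is the distribution of a complete BKB on $U$ with no more rules than $K$. In particular, it sums to 1.*

**Proof:** Keep the cases for variables in $U$ that are consistent with the fixed values, and erase the fixed variables from their antecedents. Mutual exclusion and the condition of Proposition 1 are preserved. □

**Definition 3** A variable $X$ is a *parent* of $Y$ if it occurs in the antecedent of a rule for $Y$. The *in-degree* of a BKB is the largest number of parents of a variable. Its *components* are the strongly connected components of the parent relation.

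In a complete BKB, item 1 lifts every closed walk on variables to a closed walk in the correlation graph of [16]. Thus small components in that graph imply small components in our sense. Finally, the total variation distance is $d_{TV}(P,Q)=\max_G\,(P(G)-Q(G))$, the maximum being over events $G$.

## 3 Inverting a Local Function with Rules

Suppose that $x$ is uniform on $\{0,1\}^n$, and that we observe $m$ nearly uniform bits $f(x)$. The posterior probability of the true $x$ is then about $2^{m-n}$, a gain of $m$ bits over the prior. The following theorem gives a function for which complete BKBs of less than nearly full size realize almost none of this gain.

**Theorem 1** *For every $0<\eta<1$ and every sufficiently large integer $b$, there is a constant $\Delta$ with the following property. For all sufficiently large $m$, and $n=bm$, there is a function $f:\{0,1\}^n\to\mathbb F_2^m$, each output of which depends on at most $\Delta$ inputs, such that for uniform $x$:*

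*(a) Conditioned on any values for at most $(1-\eta)n$ inputs, each value of $f(x)$ has probability at most $2^{-(1-\eta)m}$.*

*(b) For each $y\in\mathbb F_2^m$, let $L_y$ be any complete BKB on the $n$ inputs with at most $2^{(1-\eta)n}$ rules. Then*
$$\Pr\big[P_{L_{f(x)}}(x)>2^{\eta m-n}\big]\le\eta .$$

The BKBs $L_y$ may be cyclic, and may depend on $y$ in an arbitrary way.

**Proof:** (outline) - the full proof is in the appendix.

1. Split the inputs into $m$ blocks. The function $f$ applies a sparse linear map to the Hamming weights of the blocks, taken modulo a power of 2 and written in binary.
2. By the size bound, with high probability every active case leaves a constant fraction of the inputs unread.
3. In any order of generation, the effect of flipping almost any input can be cancelled by later inputs together with any large set of unread blocks. Hence the predictions of two cases that leave many inputs unread in common are nearly uncorrelated, on average over such pairs.
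4. A reweighted second moment suppresses the remaining pairs of cases, and bounds the total advantage. □

We will use a noisy version of the theorem.

**Definition 4** For $0\le\theta<1/2$, the network $B(f,\theta)$ has $n$ independent fair roots $x$ and $m$ leaves $y=f(x)+e$. The bits of $e$ are independent of each other and of $x$, and each equals 1 with probability $\theta$. We write
$$\kappa=1+\theta\log\theta+(1-\theta)\log(1-\theta)\in(0,1].$$

The noise $e$ is only a way of describing the weights, and is not a variable of the network. Thus $B(f,\theta)$ has in-degree at most $\Delta$ and weights in $\{\theta,\frac12,1-\theta\}$.

**Corollary 1** *In $B(f,\theta)$, both parts of Theorem 1 hold with the leaf vector $y$ in place of $f(x)$.*

**Proof:** Fix $e$. Part (a) is unchanged by translation. For part (b), apply the theorem to the family $y'\mapsto L_{y'+e}$. Then average over $e$. □

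## 4 Cycles and the Size of BKBs

Theorem 1 says that it is expensive to generate causes after their effects. We now let a context decide which variables are the effects. Any substantial fixed cut of the variables is then in the wrong direction for most contexts.

**Theorem 2** *Fix $0<\varepsilon<1$ and $0\le\theta<1/2$. For all sufficiently large $N$ there is a complete BKB $K$ on $N$ binary variables, with in-degree $O(1)$, with $O(N)$ rules, and with weights in $\{\theta,\frac12,1-\theta\}$, such that the following holds. If $L$ is a complete BKB on the same variables with at most $2^{(1-\varepsilon)N}$ rules, and each component of $L$ has at most $(1-\varepsilon)N$ variables, then*
$$d_{TV}(P_K,P_L)\ge1-\varepsilon .$$
*The implied constants depend only on $\varepsilon$ and $\theta$.*

**Proof:** Let $\eta=\kappa\varepsilon/40$ and $g=\lceil18/\varepsilon^3\rceil$. Choose a power of two $t\ge8/\varepsilon$ such that Theorem 1 applies with $b=t-1$. Let $m$ be the largest multiple of $g$ with $tm+g\log t\le N$. Let $n=bm$, and take $f$ from Theorem 1.

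*The construction.* Arrange $tm$ of the variables in a grid with $m$ rows and $t$ columns, and divide the rows into $g$ equal bands. The remaining $N_0=O(1)$ variables are *controls*. They have no parents and are fair. A *context* $c$ is an assignment to the controls. Its first $g\log t$ bits select one column for each band.

In context $c$, the selected variable of row $j$ is the *effect* $y_j$. The other $n$ grid variables, read row by row, are the *causes* $x$. A cause gets one case, with antecedent $c$ and weights $1/2$. The effect $y_j$ gets one case for each assignment to the inputs of $f_j$. The antecedent is that assignment together with $c$, and the value $f_j(x)$ has weight $1-\theta$.

The order "controls, causes, effects" satisfies Proposition 1, so $K$ is complete. There are $O(1)$ contexts, which gives the bounds on size and in-degree. Conditioned on a context, $(x,y)$ is distributed as in $B(f,\theta)$. For large $N$ we have $n\ge(1-\varepsilon/4)N$, so $L$ has at most $2^{(1-\eta)n}$ rules.

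*The cut.* Order the components of $L$ topologically. Let $A$ be the union of the shortest initial segment containing at least $\varepsilon N/2$ variables. More than $\varepsilon N/2$ variables lie outside $A$, and all parents of variables in $A$ lie in $A$. In every context, at least $\varepsilon N/4\ge\eta n$ causes lie outside $A$.

Let $J=J(c)$ index the effects that lie in $A$, and let $\bar J$ index the other effects. For a random context, $|J|/m$ is an average of $g$ independent variables with values in $[0,1]$. Its mean is the fraction of the grid that lies in $A$, which is at least $\varepsilon/3$ for large $N$. By Chebyshev's inequality,
$$\Pr\big[\,|J|<\varepsilon m/6\,\big]\le\frac{9}{g\varepsilon^2}\le\frac\varepsilon2 .\tag{2}$$

*The likelihood ratio.* Fix a context $c$ with $|J|\ge\varepsilon m/6$, and write $P$ for $P_K(\cdot\mid c)$. In the product (1) for $L$, let $Q_1,Q_2,Q_3$ collect the factors of $x$, $y_J$ and $y_{\bar J}$, respectively. Then
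$$P_L(c,x,y)\le Q_1Q_2Q_3,\qquad P_K(c,x,y)=2^{-N_0-n}P(y_J\mid x)P(y_{\bar J}\mid x).$$
We make four estimates under $P$.

1. By Proposition 2, for each $y$ the function $Q_1$ is the distribution of a complete BKB on the causes, with at most $2^{(1-\eta)n}$ rules. By Corollary 1, $Q_1\le2^{\eta m-n}$ except with probability $\eta$.

2. Let $x_A$ denote the causes in $A$. The function $Q_2$ depends only on $x_A$ and $y_J$, and it sums to 1 over $y_J$. Corollary 1 gives $P(y\mid x_A)\le2^{\eta m-m}$, so $P(y_J\mid x_A)\le2^{\eta m-|J|}$. Hence $\mathbb E\,Q_2\le2^{\eta m-|J|}$, and $Q_2\le2^{2\eta m-|J|}$ except with probability $2^{-\eta m}$.

3. The function $Q_3$ sums to 1 over $y_{\bar J}$, and $y_{\bar J}$ is independent of $y_J$ given $x$. Hence $\mathbb E[Q_3/P(y_{\bar J}\mid x)]\le1$, and $Q_3\le2^{\eta m}P(y_{\bar J}\mid x)$ except with probability $2^{-\eta m}$.

4. The variable $-\log P(y_J\mid x)$ has mean $(1-\kappa)|J|$ and variance $O(m)$. Hence $P(y_J\mid x)\ge2^{-(1-\kappa)|J|-\eta m}$ except with probability $O(1/m)$.

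Where all four estimates hold,
$$\frac{P_L(c,x,y)}{P_K(c,x,y)}\le2^{N_0+5\eta m-\kappa|J|}\le2^{N_0-\kappa\varepsilon m/24}.$$
Let $G$ be the set of these states, over all contexts with $|J|\ge\varepsilon m/6$. Then $P_L(G)=o(1)$, while (2) gives $P_K(G)\ge1-\varepsilon/2-\eta-o(1)$. The difference is at least $1-\varepsilon$ for large $N$. □

By the chain rule, every distribution on $N$ binary variables is that of a Bayes network with fewer than $2^{N+1}$ rules. So the exponent in Theorem 2 is optimal up to $\varepsilon$. The next proposition shows that the $\varepsilon$ cannot be removed while the in-degree stays bounded.

**Proposition 3** *Let $K$ be a complete BKB on $N$ variables with in-degree $\Delta$, and let $d=\Delta(\Delta+1)$. Then $P_K$ is the distribution of a Bayes network on the same variables with at most $2^{N+1-N/(4d+2)}+2^{2d+1}N$ rules.*

**Proof:** Join two variables if one is a parent of the other or if they have a common child. The average degree is at most $d$, so at least $N/2$ variables have degree at most $2d$. Among these, choose greedily an independent set $I$ of size at least $N/(4d+2)$. No factor of (1) involves two members of $I$. Given the variables outside $I$, the members of $I$ are therefore independent, and each depends only on its neighbors. Generate the variables outside $I$ by the chain rule, and then those in $I$. □

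## 5 Importance Sampling with BKB Proposals

Let $y$ be the evidence and $x$ the unobserved variables. Importance sampling draws independent samples $x^1,\dots,x^M$ from a *proposal* $Q_y$, and estimates $P(y)$ by the average weight
$$\hat P=\frac1M\sum_{i=1}^M\frac{P(x^i,y)}{Q_y(x^i)} .$$
On $B(f,\theta)$ with the leaves observed, Algorithm 1 of [16] is likelihood weighting, that is, the case where $Q_y$ is uniform. The sum of the accumulators used there for belief updating is $M\hat P$.

At the other extreme, the posterior can be written as a complete BKB with fewer than $2^{n+1}$ rules. With that proposal a single sample gives $\hat P=P(y)$. We show that almost the whole range of sizes between these extremes can be useless.

**Theorem 3** *Fix $0<\varepsilon<1$ and $0\le\theta<1/2$. There are constants $b,\Delta$ such that, for all sufficiently large $m$, some network $B(f,\theta)$ with $n=bm$ roots, $m$ leaves and in-degree at most $\Delta$ has the following properties. Probabilities are over the samples and over evidence $y$ drawn from the distribution of the leaves.*

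*(a) With likelihood weighting and $M\ge2^{(1+\varepsilon)\kappa m}$, we have $|\hat P-P(y)|\le\varepsilon P(y)$ with probability at least $1-\varepsilon$.*

*(b) Suppose each $Q_y$ is the distribution of a complete BKB on the roots with at most $2^{(1-\varepsilon)n}$ rules. If $M\le2^{(1-\varepsilon)\kappa m}$, then $\hat P\le\varepsilon P(y)$ with probability at least $1-\varepsilon$.*

**Proof:** Take $f$ from Theorem 1 with $\eta=\kappa\varepsilon^2/8$. We pass from likelihood ratios to sample sizes by the truncation argument of Chatterjee and Diaconis [5].

Corollary 1 gives $P(y)\le2^{-(1-\eta)m}$ for all $y$. There are only $2^m$ values of $y$, so $P(y)\ge2^{-(1+\eta)m}$ with probability $1-o(1)$. By the law of large numbers, $|\log P(y\mid x)+(1-\kappa)m|\le\eta m$ with probability $1-o(1)$. By Bayes' rule, the set $G_0$ of pairs $(x,y)$ with
$$2^{(\kappa-2\eta)m}\le2^nP(x\mid y)\le2^{(\kappa+2\eta)m}$$
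therefore has probability $1-o(1)$. Note that $\hat P/P(y)$ is the average of the ratios $P(x^i\mid y)/Q_y(x^i)$.

(a) Here the ratio is $2^nP(x\mid y)$, and its mean under the proposal is 1. Replace it by zero outside $G_0$. The truncated ratio has variance at most $2^{(\kappa+2\eta)m}$. The removed part has mean $1-P(G_0)$, averaged over $y$. Thus
$$\mathbb E\,\big|\hat P/P(y)-1\big|\le\sqrt{2^{(\kappa+2\eta)m}/M}+2\,(1-P(G_0))=o(1),$$
and Markov's inequality applies.

(b) Let $G$ be the part of $G_0$ on which $Q_y(x)\le2^{\eta m-n}$. By Corollary 1, $P(G)\ge1-2\eta$ for large $m$. On $G$ we have $Q_y(x)\le2^{(3\eta-\kappa)m}P(x\mid y)$. The probability that some $(x^i,y)$ lies in $G$ is therefore at most $M2^{(3\eta-\kappa)m}=o(1)$. The samples outside $G$ contribute at most $1-P(G)\le2\eta$ to the expectation of $\hat P/P(y)$. Their contribution exceeds $\varepsilon$ with probability at most $2\eta/\varepsilon\le\varepsilon/4$. □

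Part (b) places no limit on the work spent in finding the proposal. Within its size bound, it covers proposals learned in a preliminary stage, as in [6], and proposals with additional arcs, as in [20]. It concerns the probability of the evidence, and makes no claim about the ratio estimate of an individual posterior marginal.

## 6 Discussion

Among complete BKBs on a fixed set of variables, merging the cycles into one large table has essentially the best possible worst-case exponent. This remains so if one accepts a very poor approximation, and only asks for components that miss a small fraction of the variables.

The example in Theorem 2 is a multinet with a constant number of contexts. It belongs to a class that can be recognized in polynomial time: the BKBs that become tabular Bayes networks under every assignment to a fixed number of parentless variables. The authors of [16] ask for a class with tractable consistency that is significantly more general than Bayes networks. Measured by size on the same variables, classes of this kind already give nearly the largest possible gap.

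The results have three limitations. First, auxiliary variables must be excluded from Theorem 2. A Bayes network of linear size can generate hidden copies of $x$ and $y$, and then copy them into the grid according to the controls. Second, the proof uses completeness of the competing BKB. We do not know whether the bounds extend to incomplete BKBs under the default distribution of [16]. Third, the construction is randomized and its constants are very large. The best exponent for a given in-degree lies between the bounds of Theorem 2 and Proposition 3, and remains to be determined.

## Appendix

We prove Theorem 1. All linear algebra is over $\mathbb F_2$, and $|u|$ denotes Hamming weight. For matrices $H_1,\dots,H_m$ with $m$ rows, and a set $E\subseteq[m]$, let $V_E$ be the sum of the column spaces of the $H_w$ with $w\in E$.

**Lemma 1** *Let $0<\beta,\zeta<1$, and let $r\ge1+3/\beta$ be an integer. There is a constant $\Delta_0$ such that, for all large $m$, there are $m\times r$ matrices $H_1,\dots,H_m$ with the following properties.*

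*(i) Each row of $(H_1|\cdots|H_m)$ has at most $\Delta_0$ ones.*

*(ii) If $|E|\ge\beta m$, then $\dim V_E\ge(1-\zeta)m$.*

*(iii) For every ordering of $[m]$ and all nonzero $d_1,\dots,d_m\in\mathbb F_2^r$, all but at most $\zeta m$ indices $v$ satisfy*
$$H_vd_v\in V_E+\operatorname{span}\{H_wd_w: w\text{ comes after }v\}\quad\text{for every }E\text{ with }|E|\ge\beta m .$$

**Proof:** Put
$$k=\lceil1+2(r+3)/\zeta\rceil,\qquad\alpha=\zeta/(10k^2),\qquad D=k/\alpha .$$
Let all matrix entries be independent, each equal to 1 with probability $D/m$. Call a row vector $u\in\mathbb F_2^m$ *light* if $|u|\le\alpha m$, and *heavy* otherwise. For heavy $u$ and nonzero $d\in\mathbb F_2^r$,
$$0\le\mathbb E\,(-1)^{uH_wd}=(1-2D/m)^{|u||d|}\le e^{-2\alpha D}\le2^{-k}.\tag{3}$$
We show that the following three events occur together with positive probability.

*Event 1: if $|E|\ge\beta m$, every vector that annihilates $V_E$ is light.* For heavy $u$, Fourier inversion and (3) give $\Pr[uH_w=0]\le2^{-r}+2^{-k}\le2^{1-r}$. A union bound over $u$ and $E$ bounds the failure probability by $4^m2^{-(r-1)\beta m}\le2^{-m}$.

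Call a tuple $(u_1,\dots,u_k)$ *spread* if the union of its supports has size at most $m/k$, and the sum of every nonempty subfamily is heavy.

*Event 2: there is no spread tuple, set $T$ with $|T|\ge\zeta m/2$, and choice of nonzero $d_w$ for $w\in T$, such that $u_jH_wd_w=0$ for all $j$ and all $w\in T$.* There are at most $2^m(2^{m/k})^k=4^m$ spread tuples, and at most $2^{rm}$ choices of $T$ together with the $d_w$. For each $w$, Fourier inversion and (3) show that the $k$ equations hold with probability at most $2^{1-k}$. The failure probability is thus at most $2^{(r+2)m-(k-1)\zeta m/2}\le2^{-m}$.

*Event 3: the matrices have at most $2rDm$ ones in total.* By Markov's inequality this has probability at least $1/2$.

Fix matrices for which all three events occur. A subspace of dimension $j$ contains a vector of weight at least $j$. So Event 1 gives $\dim V_E\ge(1-\alpha)m$ whenever $|E|\ge\beta m$.

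For (iii), fix the ordering and the $d_w$. Let $T$ consist of the last $\lceil\zeta m/2\rceil$ indices. Let $\Lambda$ be the set of light vectors that annihilate $H_wd_w$ for all $w\in T$. We claim that the supports of the members of $\Lambda$ together cover at most $3k\alpha m$ coordinates.

Suppose not. We construct sets $\emptyset=I_0\subset I_1\subset\dots\subset I_k$ with $|I_j|\le3j\alpha m$, and vectors $u_j\in\operatorname{span}\Lambda$. At step $j$, collect members of $\Lambda$ one at a time until they cover more than $2\alpha m$ coordinates outside $I_{j-1}$. This is possible by our supposition. Since the members are light, they then cover at most $3\alpha m$ such coordinates. Add these coordinates to $I_{j-1}$ to form $I_j$. A random sum of the collected vectors is 1 on each new coordinate with probability $1/2$. Hence some sum $u_j$ has more than $\alpha m$ ones in $I_j\setminus I_{j-1}$, and its support lies in $I_j$.

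The sum of a subfamily of $u_1,\dots,u_k$ with largest index $j$ agrees with $u_j$ on $I_j\setminus I_{j-1}$, and is therefore heavy. Also $|I_k|\le3k\alpha m\le m/k$. So the tuple is spread, which contradicts Event 2. This proves the claim, and with it $\dim\operatorname{span}\Lambda\le3k\alpha m\le0.3\,\zeta m$.

Now let $v\notin T$ violate the condition in (iii) for some $E$. Then there is a vector $u^v$ with $u^vH_vd_v=1$ that annihilates $V_E$ and every $H_wd_w$ with $w$ after $v$. By Event 1 it is light, so it lies in $\Lambda$. As $v$ and $w$ range over the violating indices outside $T$, the matrix $(u^vH_wd_w)$ is triangular with ones on the diagonal. Hence the $u^v$ are linearly independent. The total number of violating indices is at most $|T|+0.3\,\zeta m\le\zeta m$ for large $m$.

Finally, set $\Delta_0=4rD/\zeta$, and replace by zero each row of $(H_1|\cdots|H_m)$ that has more than $\Delta_0$ ones. By Event 3 there are at most $\zeta m/2$ such rows. This operation applies the same linear projection to all columns, so it preserves (iii). It lowers dimensions by at most $\zeta m/2$, so (ii) holds as well. □

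**Constants.** Given $\eta$, put
$$\gamma=\eta^2/16,\qquad\beta=\gamma/4,\qquad r=\lceil1+3/\beta\rceil,\qquad\lambda=8^{-1/\beta}\le\eta/4 .$$
Choose an integer $s\ge1$ such that, for every $\ell\ge s$, the weight of a uniform $\ell$-bit string takes each residue modulo $2^r$ with probability between $(1-\lambda)2^{-r}$ and $(1+\lambda)2^{-r}$. Such an $s$ exists because the nontrivial Fourier coefficients of this distribution have modulus at most $\cos(\pi/2^r)^\ell$.

For each $\ell\ge s$, fix a set $B_\ell\subseteq\{0,1\}^\ell$ of density at least $1-\lambda$ that has equally many strings of each residue.

Let $b$ be any integer with $b\ge2s/\gamma$. In particular $b\ge4/\eta$. The remaining constants are chosen after $b$:
$$\delta=\Big(\frac{\eta}{2b}\Big)^3,\qquad\rho=\lceil\log(2/\delta)\rceil,\qquad\zeta=\frac\delta6\Big(\frac\eta2\Big)^{2\rho}.$$

**The function.** Take $H_1,\dots,H_m$ from Lemma 1. Index the inputs by pairs $(w,p)$, where $w\in[m]$ is the *block* and $p\in[b]$ is the *position*. Let $z_w(x)\in\mathbb F_2^r$ be the binary expansion of the weight of block $w$ modulo $2^r$. Define
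$$f(x)=\sum_{w=1}^mH_wz_w(x).$$
Each output depends on at most $\Delta=b\Delta_0$ inputs.

Blocks that contain at most $s$ members of a set $F$ of inputs account for at most $sm\le\gamma n/2$ of its members. Therefore:
$$\text{if }|F|\ge\gamma n,\text{ then at least }2\beta m\text{ blocks contain more than }s\text{ members of }F.\tag{4}$$

**Proof of Theorem 1(a):** Apply (4) to the set of free inputs, and let $W$ be the resulting set of blocks. Condition also on all inputs outside these blocks. The joint distribution of the $z_w$, $w\in W$, is pointwise at most $(1+\lambda)^m$ times the uniform distribution. Under the uniform distribution, $f$ would be uniform on a coset of $V_W$. By Lemma 1(ii), each value of $f$ has probability at most $(1+\lambda)^m2^{-(1-\zeta)m}\le2^{-(1-\eta)m}$. □

For part (b), fix the family $(L_y)$. For a case $a$ for input $i$, define its *advantage*
$$\phi_a(x)=\begin{cases}2q_a(x_i)-1&\text{if $a$ is active at $x$,}\\0&\text{otherwise.}\end{cases}$$
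Then $|\phi_a|\le1$, and flipping $x_i$ changes the sign of $\phi_a$.

Call a case *short* if its antecedent leaves at least $\eta n/2$ inputs unmentioned. Put $\sigma=\lceil\eta n/2\rceil/n$. For each short case $a$, fix a set $U_a$ of exactly $\sigma n$ inputs that its antecedent does not mention.

Fix a position $p$ for the next two lemmas. Let $\mathcal C_y$ be the set of short cases of $L_y$ for inputs in position $p$. Let $d_w(x)$ be the change in $z_w(x)$ when input $(w,p)$ is flipped. This vector is nonzero, and it depends only on the other inputs of block $w$.

Consider two cases $a,a'\in\mathcal C_y$, for inputs $(v,p)$ and $(v',p)$ with $v\ne v'$. We attach the following objects to this pair.

- $F$ is the set of inputs outside blocks $v$ and $v'$ that neither antecedent mentions.
- $F_w$ is the part of $F$ in block $w$, excluding position $p$.
- $E(x)$ is the set of blocks $w$ with $|F_w|\ge s$ and $x_{F_w}\in B_{|F_w|}$.
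- $V(x)=V_{E(x)}+\operatorname{span}\{H_wd_w(x):(w,p)\in F\}$.

The pair is *silent* at $x$ if $H_vd_v(x)\in V(x)$ and the antecedent of $a'$ does not mention $(v,p)$, or if the same holds with the roles of the two cases exchanged. A pair of cases for the same input is never called silent.

**Lemma 2** *For every $y$ and all $a,a'\in\mathcal C_y$,*
$$\mathbb E\big[\phi_a(x)\,\phi_{a'}(x)\,\mathbf 1\{f(x)=y\}\,\mathbf 1\{(a,a')\text{ is silent at }x\}\big]=0 .$$

**Proof:** We may assume $v\ne v'$. Condition on the set $E=E(x)$ and on all inputs except the following:

- the two inputs $(v,p)$ and $(v',p)$;
- the inputs in $F_w$, for $w\in E$;
- the inputs $(w,p)\in F$ with $w\notin E$.

This conditioning determines $d_w$ for every $w\notin E$, including $v$ and $v'$. For $w\in E$, the vector $H_wd_w$ lies in $V_E$ whatever its value. So the conditioning determines $V=V(x)$, and whether the pair is silent.

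Under the conditioning, the strings $x_{F_w}$ for $w\in E$ are uniform on $B_{|F_w|}$, and the other unconditioned inputs are fair bits. All of them are independent. Thus $z_w$ is uniform on $\mathbb F_2^r$ for $w\in E$, and
$$f(x)=f_0+x_{v,p}H_vd_v+x_{v',p}H_{v'}d_{v'}+\xi .$$
Here $f_0$ is constant, and $\xi$ is uniform on $V$ and independent of $(x_{v,p},x_{v',p})$.

Suppose the pair is silent, say with $H_vd_v\in V$ and with $(v,p)$ absent from the antecedent of $a'$. Condition on $x_{v',p}$ as well. Then $f(x)$ is independent of the fair bit $x_{v,p}$. Neither case depends on inputs in $F$. Hence $\phi_{a'}$ is constant, and $\phi_a$ is a constant multiple of $(-1)^{x_{v,p}}$. The conditional expectation is therefore zero. □

**Lemma 3** *Let $Z_p(x)=\sum_{a\in\mathcal C_{f(x)}}\phi_a(x)$. For large $m$, we have $\mathbb E\,Z_p^2\le\delta m^2$.*

**Proof:** We first reweight the pairs of cases, in the manner of dependent random choice [8]. Let $R$ be a list of $\rho$ independent uniformly chosen inputs. Each $U_a$ contains all of $R$ with probability exactly $\sigma^\rho$. For every $x$, Jensen's inequality gives
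$$Z_p(x)^2\le\sigma^{-2\rho}\,\mathbb E_R\Big(\sum_{a\in\mathcal C_{f(x)}}\phi_a(x)\mathbf 1\{R\subseteq U_a\}\Big)^2=\sum_{a,a'\in\mathcal C_{f(x)}}\omega(a,a')\,\phi_a(x)\phi_{a'}(x),$$
where
$$\omega(a,a')=\Big(\frac{|U_a\cap U_{a'}|}{\sigma^2n}\Big)^{\rho}\le\Big(\frac2\eta\Big)^{2\rho}.$$
Call an ordered pair *open* if $|U_a\cap U_{a'}|\ge2\gamma n$. Since $2\gamma\le\sigma^2/2$, a pair that is not open has $\omega\le2^{-\rho}\le\delta/2$. At most $m$ members of $\mathcal C_{f(x)}$ are active at $x$, so such pairs contribute at most $\delta m^2/2$ in total.

Let $\nu(x)$ count the open pairs in $\mathcal C_{f(x)}$ that are not silent at $x$ and whose two cases are both active at $x$. The coefficient $\omega(a,a')$ does not depend on $x$. Summing Lemma 2 over $y$ and over the open pairs of $\mathcal C_y$, we get
$$\mathbb E\,Z_p^2\le\frac{\delta m^2}2+\Big(\frac2\eta\Big)^{2\rho}\,\mathbb E\,\nu .\tag{5}$$
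The pairs counted by $\nu(x)$ are of three kinds.

*Pairs for the same input.* Each input has only one active case, so there are at most $m$ of these.

*Pairs for distinct inputs with $|E(x)|<\beta m$.* For an open pair, $|F|\ge2\gamma n-2b\ge\gamma n$ when $m$ is large. By (4), at least $2\beta m$ blocks have $|F_w|\ge s$. For uniform $x$, each of these is missing from $E(x)$ independently, with probability at most $\lambda$. Hence
$$\Pr\big[\,|E(x)|<\beta m\,\big]\le2^m\lambda^{\beta m}=4^{-m}.$$
This event depends only on $x_F$, so it is independent of the event that both cases are active. We drop the requirement $f(x)=y$ and sum over all $y$. The expected number of pairs of this kind is then at most
$$\sum_y\ \sum_{a,a'\in\mathcal C_y}4^{-m}\Pr[a\text{ and }a'\text{ are active}]\le2^{-m}m^2 .$$

*Pairs for distinct inputs with $|E(x)|\ge\beta m$.* Fix $x$, and order the inputs as in Proposition 1, applied to $L_{f(x)}$ at $x$. Order the blocks according to their inputs in position $p$. Apply Lemma 1(iii) to this ordering and to the vectors $d_w(x)$. It leaves at most $\zeta m$ exceptional blocks.

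Take an active pair with $|E(x)|\ge\beta m$, and name its blocks so that $v'$ comes before $v$. Neither antecedent mentions $(v,p)$ or any later input. In particular, $(w,p)\in F$ for every $w$ after $v$. If $v$ is not exceptional, Lemma 1(iii) gives $H_vd_v(x)\in V(x)$, and the pair is silent. So at most $2\zeta m^2$ ordered pairs of this kind are counted by $\nu(x)$.

Altogether $\mathbb E\,\nu\le m+2^{-m}m^2+2\zeta m^2\le3\zeta m^2$ for large $m$. By the choice of $\zeta$, the right side of (5) is at most $\delta m^2$. □

**Proof of Theorem 1(b):** A case that is not short is active with probability at most $2^{-(1-\eta/2)n}$. Take a union bound over all cases of all the $L_y$. The probability that some such case is active is at most
$$2^m\cdot2^{(1-\eta)n}\cdot2^{-(1-\eta/2)n}=2^{m-\eta n/2}\le2^{-m}.$$
By Lemma 3 and Markov's inequality, the probability that $Z_p>\eta m/(2b)$ for some position $p$ is at most $b\,\delta\,(2b/\eta)^2=\eta/2$.

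Outside these two events, formula (1) gives
$$2^nP_{L_{f(x)}}(x)=\prod_{a\text{ active in }L_{f(x)}}\big(1+\phi_a(x)\big)\le\exp\Big(\sum_{p=1}^bZ_p(x)\Big)\le e^{\eta m/2}\le2^{\eta m}.$$
The two events have total probability at most $2^{-m}+\eta/2\le\eta$ for large $m$. □
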